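# Reactive Synthesis for DECLARE via Forbidden Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** DECLARE is a pattern-based fragment of Linear Temporal Logic over finite traces (LTLf), used to specify business processes. For a catalogue of eighteen patterns, Geatti, Montali and Rivkin showed that every DECLARE model has an equivalent pure past formula and an equivalent symbolic deterministic automaton, both of linear size. They also showed that turn-based, assume-guarantee synthesis from such models takes singly exponential time. We give a short, self-contained proof of all three results. Once the ends of a trace are marked, every pattern is a Boolean combination of at most two statements of one form: an $\alpha$ is followed by a $\gamma$, with only $\beta$ in between. Two bits suffice to track such a statement. These bits give both the pure past formula and the automaton, and synthesis is a reachability game on that automaton.

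## 1 Introduction

Linear Temporal Logic (LTL) [13] is a standard language for describing how a system should behave over time. Reactive synthesis [14] turns such a description into a controller that meets it against every behaviour of an environment. For executions that terminate, one uses the finite-trace variant LTLf [4], whose synthesis problem is 2EXPTIME-complete [5]. The usual algorithm builds a deterministic finite automaton (DFA), possibly of doubly exponential size, and solves a reachability game on it.

In business process management, LTLf provides the semantics of DECLARE [12], whose models are conjunctions of patterns from a fixed catalogue. Geatti, Montali and Rivkin [8, 9] introduced reactive synthesis for DECLARE and solved it in singly exponential time. The proof in [8] first reduces the turn-based game to ordinary LTLf synthesis, using two auxiliary formulas. It then rewrites these formulas and each of the eighteen patterns into pure past form, a step called *pastification*, with a separate derivation for each. Finally, it applies a general translation from pure past formulas to explicit or symbolic DFAs.

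*In this paper, we derive the pastification, the symbolic automaton and the synthesis algorithm from a single normal form.* The proof has three steps.

First, we describe how a pattern can be violated. For each of ten basic patterns, a violation is a *gap*: two positions satisfying $\alpha$ and $\gamma$, with $\beta$ at every position in between. The other eight patterns are Boolean combinations of the basic ones. This is the only step that looks at individual patterns.

Second, we track a gap with two bits, recording whether it is open and whether it has been completed. Their definitions give a pure past formula, and their update rules give a symbolic DFA.

Third, we play the turn-based game directly on this DFA. No auxiliary formula, reduction between trace semantics, or general translation from logic to automata is needed.

Several ingredients come from earlier work. Before [8], De Giacomo, Favorito and Fuggitti [3] listed pure past equivalents for a number of DECLARE patterns, one by one. Compiling each constraint into its own automaton and taking the product is standard for DECLARE [15, 6, 1]. Since the catalogue is finite, that construction, together with a general LTLf-to-DFA translation, also leads to the exponential bound, but it produces no past formula. Past formulas could be obtained by applying to each pattern the expressive equivalence of LTLf and its pure past counterpart (see [2]), which is a much deeper theorem. We use neither of these general results. Forbidden factors are classical in language theory [11], trading *until* for *since* is familiar from separation arguments [7], and evaluating *since* with one bit is standard in monitoring [10]. The game argument is the usual one [5]. Our contribution is the normal form and the uniform proof that follows from it.

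Section 2 gives the background, and Section 3 states the problem and the main theorem. Section 4 proves the normal form and the pastification. Section 5 builds the automaton and solves the game. Conclusions follow.

## 2 Background

### 2.1 Linear Temporal Logic over finite traces

Let $\Sigma$ be a finite set of proposition letters. A *trace* is a nonempty word $\sigma=\sigma_0\cdots\sigma_{n-1}$ over $2^\Sigma$. A letter $p$ holds at position $i$ iff $p\in\sigma_i$, and the Boolean connectives have their usual meaning. At a position $0\le i<n$:

- $\mathsf X\phi$ holds iff $i+1<n$ and $\phi$ holds at $i+1$;
- $\mathsf Y\phi$ holds iff $i>0$ and $\phi$ holds at $i-1$;
- $\phi\,\mathsf U\,\psi$ holds iff, for some $i\le j<n$, $\psi$ holds at $j$ and $\phi$ holds at all $k$ with $i\le k<j$;
- $\phi\,\mathsf S\,\psi$ holds iff, for some $0\le j\le i$, $\psi$ holds at $j$ and $\phi$ holds at all $k$ with $j<k\le i$.

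We use the abbreviations $\widetilde{\mathsf X}\phi=\neg\mathsf X\neg\phi$, $\mathsf F\phi=\top\,\mathsf U\,\phi$, $\mathsf G\phi=\neg\mathsf F\neg\phi$, $\phi\,\mathsf W\,\psi=(\phi\,\mathsf U\,\psi)\lor\mathsf G\phi$, $\mathsf O\phi=\top\,\mathsf S\,\phi$ and $\mathsf H\phi=\neg\mathsf O\neg\phi$. We also use the standard dualities

$$
\neg(\phi\,\mathsf W\,\psi)\equiv\neg\psi\,\mathsf U\,(\neg\phi\land\neg\psi),
\qquad
\neg(\phi\,\mathsf U\,\psi)\equiv\neg(\phi\,\mathsf W\,\psi)\lor\mathsf G\neg\psi .
\tag{1}
$$

We write $\sigma\models\phi$ if $\phi$ holds at position $0$, and $|\phi|$ for the number of symbols in $\phi$. A formula is *pure past* if its only temporal operators are $\mathsf Y$, $\mathsf S$ and those derived from them. A *pastification* of $\phi$ is a pure past formula over $\Sigma$ that holds at the last position of a trace $\sigma$ exactly when $\sigma\models\phi$.

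### 2.2 The DECLARE Language

In DECLARE, the letters in $\Sigma$ are called *actions*. We use the eighteen patterns of [8], with the semantics given there. Their arguments $p,q$ are actions or disjunctions of actions, and need not be distinct.

Ten *basic* patterns are defined by the first two columns of Table 1. The third column is explained in Section 4.

| Pattern | LTLf formalization | Forbidden gaps |
|---|---|---|
| existence$(p)$ | $\mathsf Fp$ | $\langle \#,\ \neg p,\ \#\rangle$ |
| absence2$(p)$ | $\neg\mathsf F(p\land\mathsf{XF}p)$ | $\langle p,\ \top,\ p\rangle$ |
| response$(p,q)$ | $\mathsf G(p\to\mathsf Fq)$ | $\langle p\land\neg q,\ \neg q,\ \#\rangle$ |
| neg-succession$(p,q)$ | $\mathsf G(p\to\neg\mathsf Fq)$ | $\langle p,\top,q\rangle$, $\langle p\land q,\top,\#\rangle$ |
| chain-response$(p,q)$ | $\mathsf G(p\to\mathsf Xq)$ | $\langle p,\ \bot,\ \neg q\rangle$ |
| chain-precedence$(p,q)$ | $\mathsf G(\mathsf Xq\to p)$ | $\langle \neg p\land\neg\#,\ \bot,\ q\rangle$ |
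| neg-chain-succession$(p,q)$ | $\mathsf G(p\to\widetilde{\mathsf X}\neg q)\land\mathsf G(q\to\widetilde{\mathsf X}\neg p)$ | $\langle p,\bot,q\rangle$, $\langle q,\bot,p\rangle$ |
| precedence$(p,q)$ | $\neg q\,\mathsf W\,p$ | $\langle \#,\ \neg p,\ q\land\neg p\rangle$ |
| alt-precedence$(p,q)$ | $(\neg q\,\mathsf W\,p)\land\mathsf G(q\to\widetilde{\mathsf X}(\neg q\,\mathsf W\,p))$ | $\langle \#\lor q,\ \neg p,\ q\land\neg p\rangle$ |
| alt-response$(p,q)$ | $\mathsf G(p\to\mathsf X(\neg p\,\mathsf U\,q))$ | $\langle p,\ \neg q,\ (p\land\neg q)\lor\#\rangle$ |

**Table 1.** The basic patterns and the gaps that violate them.

Five further patterns are Boolean combinations of $\mathsf Fp$ and $\mathsf Fq$:

- choice is $\mathsf Fp\lor\mathsf Fq$;
- not-coexistence is $\neg(\mathsf Fp\land\mathsf Fq)$;
- exc-choice is the conjunction of these two;
- resp-existence is $\mathsf Fp\to\mathsf Fq$;
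- coexistence is $(\mathsf Fp\to\mathsf Fq)\land(\mathsf Fq\to\mathsf Fp)$.

The last three are succession, alt-succession and chain-succession. Each is the conjunction of the response and precedence patterns with the same prefix.

A *DECLARE model* is a conjunction of patterns. Throughout, Boolean combinations are formed with $\neg$, $\land$, $\lor$ and $\to$.

### 2.3 Automata

A *symbolic DFA* over $\Sigma$ consists of a set $V$ of Boolean state variables, an initial valuation of $V$, an update $x'\leftrightarrow f_x(V,\Sigma)$ for each $x\in V$, and a final-state formula $F(V)$. Here $f_x$ and $F$ are Boolean formulas. On reading an element of $2^\Sigma$, all variables are updated simultaneously. A trace is accepted if the valuation reached after reading it satisfies $F$. The *size* of the automaton is the total length of this description.

## 3 Reactive Synthesis of DECLARE

Let $\Sigma$ be partitioned into nonempty sets $\mathcal U$ and $\mathcal C$, the actions of Environment and Controller. The players alternate, starting with Environment, and each move is a single action. We identify an action $a$ with $\{a\}\in2^\Sigma$.

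A *strategy* is a function $s:\mathcal U^+\to\mathcal C$. Against a sequence $u_0u_1\cdots\in\mathcal U^\omega$, it produces the *play*

$$u_0,\ s(u_0),\ u_1,\ s(u_0u_1),\ \dots$$

**Definition 1 (Realizability and synthesis [8]).** A pair $(\phi_E,\phi_C)$ of DECLARE models is *realizable* if there is a strategy all of whose plays have a nonempty finite prefix satisfying $\phi_E\to\phi_C$. *Synthesis* is the task of computing such a strategy.

**Theorem 1.** *Let $\phi$ be a Boolean combination of $m$ DECLARE patterns, for example a DECLARE model.*

1. *One can compute in polynomial time a pastification of $\phi$ of size $O(|\phi|)$.*
2. *One can compute in polynomial time a symbolic DFA of size $O(|\phi|)$, with at most $4m$ state variables, that accepts exactly the traces satisfying $\phi$.*
3. *If $\phi$ is $\phi_E\to\phi_C$ for DECLARE models $\phi_E$ and $\phi_C$, realizability of $(\phi_E,\phi_C)$ can be decided in time $2^{O(m)}(|\phi|+|\Sigma|)^{O(1)}$. In the realizable case, a winning strategy can be computed in the same time, as a Mealy machine with at most $16^m$ states.*

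Items 1 and 2 hold over all traces, including those with several actions, or none, at a position. The three items give, respectively, the linear pastification of [8, Theorem 1 and Corollary 1], the linear symbolic DFA of [8, Theorem 2], and the synthesis bound of [8, Section 4.2]. The formulas and automata we construct differ syntactically from those of [8].

## 4 Pastification through Gaps

### 4.1 A normal form for DECLARE

Let $\#\notin\Sigma$ be a fresh letter. We extend a trace $\sigma$ of length $n$ with two *markers*, $\sigma_{-1}=\sigma_n=\{\#\}$. The markers serve only to interpret gaps. Temporal formulas are still evaluated on positions $0,\dots,n-1$.

**Definition 2 (Gap).** A *gap* is a triple $\langle\alpha,\beta,\gamma\rangle$ of propositional formulas over $\Sigma\cup\{\#\}$. It *occurs* in $\sigma$ if there are $-1\le i<j\le n$ such that $\alpha$ holds at $i$, $\gamma$ holds at $j$, and $\beta$ holds at every $k$ with $i<k<j$.

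In a Boolean combination, a gap stands for the statement that it occurs.

**Lemma 1.** *A trace violates a basic pattern iff one of the gaps in the pattern's row of Table 1 occurs in it.*

*Proof.* Both $p$ and $q$ are false at the markers. Since $i<j$, a marker at $i$ is the left one, and a marker at $j$ is the right one.

*Rows 1–4.* The pattern existence fails iff $\neg p$ holds everywhere between the markers, and absence2 fails iff $p$ holds at two positions $i<j$. The pattern response fails iff $p$ holds at some $i$ while $q$ holds neither at $i$ nor later. The pattern neg-succession fails iff $p$ holds at some position and $q$ holds at a later position or at the same one; these are its two gaps.

*Rows 5–7.* Taking $\beta=\bot$ forces $j=i+1$. The pattern chain-response fails iff some $p$ is immediately followed by a position without $q$, possibly the right marker. The pattern chain-precedence fails iff some non-marker position without $p$ is immediately followed by $q$. The pattern neg-chain-succession fails iff $p$ is immediately followed by $q$, or $q$ by $p$.

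*Rows 8–10.* By (1), $\neg q\,\mathsf W\,p$ fails at a position $i+1<n$ iff $q\land\neg p$ holds at some $j>i$ and $\neg p$ holds strictly between $i$ and $j$. The pattern precedence forbids this for $i=-1$. The pattern alt-precedence also forbids it whenever $q$ holds at $i$. Again by (1), $\mathsf X(\neg p\,\mathsf U\,q)$ fails at $i$ iff some $j>i$ satisfies $p\land\neg q$ or is the right marker, and $\neg q$ holds strictly between $i$ and $j$. This includes the case $i=n-1$. The pattern alt-response forbids this whenever $p$ holds at $i$. ∎

Each of the eight remaining patterns combines two basic patterns that have one gap each. Substituting from the table therefore gives the normal form.

**Corollary 1.** *A Boolean combination $\phi$ of $m$ patterns is equivalent to a Boolean combination $N(\phi)$ of at most $2m$ distinct gaps. The expression $N(\phi)$ has size $O(|\phi|)$ and is computable in polynomial time.*

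### 4.2 Pastification for DECLARE

Fix a gap $g=\langle\alpha,\beta,\gamma\rangle$, and let $\alpha_\#,\gamma_\#\in\{\top,\bot\}$ be the values of $\alpha$ and $\gamma$ at a marker. For a trace of length $n$ and $0\le t\le n$, define two bits:

- $x_t$ (*open*) is true iff, for some $-1\le i<t$, $\alpha$ holds at $i$ and $\beta$ holds at every $k$ with $i<k<t$;
- $y_t$ (*completed*) is true iff, for some $0\le j<t$, $x_j$ is true and $\gamma$ holds at $j$.

In particular, $x_0=\alpha_\#$ and $y_0=\bot$. Separating the cases $j<n$ and $j=n$ in Definition 2 gives

$$
g\text{ occurs in }\sigma\quad\Longleftrightarrow\quad y_n\lor(x_n\land\gamma_\#).
\tag{2}
$$

In the formulas built below, $\alpha,\beta,\gamma$ are evaluated only at non-marker positions. We therefore replace $\#$ by $\bot$ in them, keeping the constants $\alpha_\#$ and $\gamma_\#$ as defined above.

*Proof of Theorem 1(1).* Let

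$$
\xi=(\beta\,\mathsf S\,\alpha)\lor(\alpha_\#\land\mathsf H\beta),
\qquad
\xi^-=\mathsf Y\xi\lor(\alpha_\#\land\neg\mathsf Y\top).
$$

For $0\le t<n$, the formula $\xi$ holds at $t$ iff $x_{t+1}$ is true: its two disjuncts are the cases $i\ge0$ and $i=-1$ of the definition. Since $x_0=\alpha_\#$, it follows that $\xi^-$ holds at $t$ iff $x_t$ is true.

At the last position, $\xi$ thus expresses $x_n$, and $\mathsf O(\xi^-\land\gamma)$ expresses $y_n$. By (2), the formula

$$
\mathsf O(\xi^-\land\gamma)\ \lor\ (\xi\land\gamma_\#)
\tag{3}
$$

holds at the last position iff $g$ occurs. It is pure past and has size $O(|g|)$. Replacing each gap of $N(\phi)$ by its formula (3) gives a pastification of $\phi$ of size $O(|\phi|)$. ∎

To obtain negation normal form, as in [8], push negations inward using the duals of $\mathsf Y$ and $\mathsf S$. The size remains linear.

*Example 1.* The pattern response$(\mathit{pay},\mathit{ship})$ forbids the gap $\langle \mathit{pay}\land\neg\mathit{ship},\neg\mathit{ship},\#\rangle$. Here $\alpha_\#=\bot$ and $\gamma_\#=\top$, and $\gamma$ is false inside the trace. Formula (3) reduces to $\xi$, so the pattern has the pastification $\neg(\neg\mathit{ship}\;\mathsf S\;(\mathit{pay}\land\neg\mathit{ship}))$. The open bit records that a payment is awaiting shipment.

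## 5 Symbolic Reactive Synthesis for DECLARE

### 5.1 Symbolic DFAs for DECLARE models

*Proof of Theorem 1(2).* For each gap $g=\langle\alpha,\beta,\gamma\rangle$ of $N(\phi)$, introduce two state variables $x$ and $y$, with initial values $\alpha_\#$ and $\bot$, and updates

$$
x'\leftrightarrow\alpha\lor(x\land\beta),
\qquad
y'\leftrightarrow y\lor(x\land\gamma).
\tag{4}
$$

The first update separates the cases $i=t$ and $i<t$ in the definition of $x_{t+1}$. The second separates $j<t$ and $j=t$ in the definition of $y_{t+1}$. By induction on $t$, the variables have values $x_t$ and $y_t$ after $t$ positions have been read.

Obtain $F$ from $N(\phi)$ by replacing each gap with its formula $y\lor(x\land\gamma_\#)$. By (2) and Corollary 1, the automaton accepts $\sigma$ iff $\sigma\models\phi$. It has at most $4m$ variables, and each gap $g$ contributes $O(|g|)$ symbols, so its size is $O(|\phi|)$. ∎

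In [8], the final-state formula is evaluated on the last input together with the state preceding it. To match that convention, substitute the right-hand sides of (4) for the variables of $F$. Each occurrence of a gap $g$ then contributes $O(|g|)$ symbols, so the size remains linear.

### 5.2 A singly exponential time algorithm for DECLARE realizability

*Proof of Theorem 1(3).* Build the automaton above for $\phi_E\to\phi_C$. Let $Q$ be its set of valuations, so that $|Q|\le16^m$. Let $v_0$ be its initial valuation, $\delta$ its transition function extended to words, and $A$ the set of valuations satisfying $F$. Define $R_0=\emptyset$ and

$$
R_{k+1}=\{\,v\in Q:\ \forall u\in\mathcal U\ \exists c\in\mathcal C\ \ \big(\delta(v,u)\in A\ \text{ or }\ \delta(v,uc)\in A\cup R_k\big)\,\}.
\tag{5}
$$

These sets form an increasing chain, which reaches a fixpoint $R$ within $|Q|$ steps. We claim that $(\phi_E,\phi_C)$ is realizable iff $v_0\in R$.

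Suppose $v_0\in R$. The *rank* of $v\in R$ is the least $k$ with $v\in R_k$. Controller keeps the current valuation $v$ in memory. If $v$ has rank $k+1$, Controller answers $u$ with an action $c$ witnessing (5); outside $R$ it answers arbitrarily. Every round that starts in $R$ either visits $A$ or ends at a valuation of smaller rank. Hence every play has an accepted nonempty prefix. This strategy is a Mealy machine with state set $Q$.

Suppose $v_0\notin R$. Since $R$ is a fixpoint, every $v\notin R$ has an action $u$ such that $\delta(v,u)\notin A$ and $\delta(v,uc)\notin A\cup R$ for all $c$. Against any strategy, Environment can choose such an action in every round. No nonempty prefix of the resulting play is accepted, so the strategy is not winning.

Computing $R$ and the witnesses takes $O(|Q|^2\,|\mathcal U|\,|\mathcal C|)$ evaluations of the update and final-state formulas. This gives the stated time bound. ∎

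The iteration (5) can also be carried out symbolically. Represent $R_k$ by a Boolean formula over the state variables, and compute preimages under $\delta$ by substituting the updates (4).

## 6 Conclusions

We have shown that each of the eighteen DECLARE patterns is a Boolean combination of at most two gaps. The linear pastification, the linear symbolic DFA and the singly exponential synthesis algorithm all follow from the two bits that track a gap. Only Lemma 1 and Corollary 1 depend on the catalogue. The same asymptotic bounds therefore hold after adding any finite set of patterns that are Boolean combinations of gaps. We have not addressed whether the exponential time bound is optimal.

## References

1. Barbaro, L., Varricchione, G., Montali, M., Di Ciccio, C.: From sound workflow nets to LTLf declarative specifications by casting three spells. arXiv:2504.05114 (2025)
2. De Giacomo, G., Di Stasio, A., Fuggitti, F., Rubin, S.: Pure-past linear temporal and dynamic logic on finite traces. In: IJCAI (2020)
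3. De Giacomo, G., Favorito, M., Fuggitti, F.: Planning for temporally extended goals in pure-past linear temporal logic: a polynomial reduction to standard planning. arXiv:2204.09960 (2022)
4. De Giacomo, G., Vardi, M.Y.: Linear temporal logic and linear dynamic logic on finite traces. In: IJCAI (2013)
5. De Giacomo, G., Vardi, M.Y.: Synthesis for LTL and LDL on finite traces. In: IJCAI (2015)
6. Di Ciccio, C., Maggi, F.M., Montali, M., Mendling, J.: Resolving inconsistencies and redundancies in declarative process models. Information Systems 64, 425–446 (2017)
7. Gabbay, D.M.: The declarative past and imperative future. In: Temporal Logic in Specification. LNCS, vol. 398. Springer (1989)
8. Geatti, L., Montali, M., Rivkin, A.: Reactive synthesis for DECLARE via symbolic automata. arXiv preprint (December 2022)
9. Geatti, L., Montali, M., Rivkin, A.: Foundations of reactive synthesis for declarative process specifications. In: AAAI (2024). doi:10.1609/aaai.v38i16.29690
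10. Havelund, K., Roşu, G.: Synthesizing monitors for safety properties. In: TACAS (2002)
11. McNaughton, R., Papert, S.: Counter-Free Automata. MIT Press (1971)
12. Pesic, M., van der Aalst, W.M.P.: A declarative approach for flexible business processes management. In: BPM Workshops (2006)
13. Pnueli, A.: The temporal logic of programs. In: FOCS (1977)
14. Pnueli, A., Rosner, R.: On the synthesis of a reactive module. In: POPL (1989)
15. Westergaard, M.: Better algorithms for analyzing and enacting declarative workflow languages using LTL. In: BPM (2011)
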